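# A Short Proof of the Impossibility Theorem for Micro–Macro Transformations of Railway Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Railway timetables are often computed on a coarse time grid, which requires the running times to be rounded. Blanco and Schlechte proved that no rounding strategy is at once globally, route-wise and locally optimal. We give a short proof in their model, using two trains that share one track. It applies whenever the coarse time unit is an integer multiple $k\ge 2$ of the fine one. It also gives more: on our instance, each of the last two criteria alone forces the optimal value to be underestimated, which the first criterion forbids.

## 1 Introduction

Detailed, or *microscopic*, models of a railway network are usually too large to be optimized directly. One therefore passes to a *macroscopic* model with a longer time unit, and has to decide which running times to round up and which to round down. For a single sequence of numbers, it is classical that the rounding error can be kept below one unit on every interval; see [2, Sect. 1.3]. In [3], the partial sums in two different orders are controlled simultaneously. Schlechte et al. [4] introduced *cumulative rounding* for the track allocation problem and bounded its error along each route.

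The work closest to ours is that of Blanco and Schlechte [1]. They formulated three optimality criteria and showed that cumulative rounding meets two of them. Their main theorem [1, Theorem 2] states that no strategy meets all three. Their proof, the only one we know of, uses three trains, a section on which trains can pass each other, and a ban on intermediate stops. It combines two of the criteria to determine the rounding, solves the rounded scheduling problem, and compares the result with that of a second rounding. With a separate two-train instance [1, Sect. 4], they showed that cumulative rounding can underestimate the optimal value.

Our proof takes its cue from this last example. The new ingredient is a symmetric instance, on which underestimation occurs for a whole class of strategies. One of two tracks must be rounded down, and whichever it is, the trains can be ordered so as to profit from it. There is only one conflict between trains, and no scheduling problem has to be solved to optimality.

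Section 2 fixes the model. In Sect. 3 we recall the criteria, verify two of them for cumulative rounding, and prove the impossibility theorem. Section 4 contains remarks on the instance that the proof does not need.

## 2 Our Setting

We use the model of [1], with the conventions from the proof of Theorem 2 there. The microscopic time unit is $\delta$ and the macroscopic one is $\Delta=k\delta$, where $k\ge2$ is an integer. (For $k=1$ there is nothing to round.)

In the microscopic problem $P_\delta$, all times are multiples of $\delta$. Each train departs at a nonnegative time of our choice and follows its route without stopping. The objective is to minimize the time of the last arrival. The headway, which is the least permitted time between two entries into a track $j$, is $\Delta$ for trains in the same direction. For trains in opposite directions it is $t_j+\Delta$, where $t_j$ is the running time of the earlier train on $j$. In other words, *after a train has left a track, a time of at least $\Delta$ must pass before an opposing train enters it.*

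A *rounding strategy* replaces each running time $t_j$ of each train by

$$T_j\in\bigl\{\Delta\lfloor t_j/\Delta\rfloor,\ \Delta\lceil t_j/\Delta\rceil\bigr\}.$$

The choice may depend on the train and on the entire instance. The result is the macroscopic problem $P_\Delta$, with time unit $\Delta$ and headways $\Delta$ and $T_j+\Delta$. We write $v(P_\delta)$ and $v(P_\Delta)$ for the optimal values.

## 3 Optimality Criteria

The *error* of a route, or of a subroute of consecutive tracks, is the sum of $T_j-t_j$ over its tracks. The criteria of [1] ask for the following on every instance.

1. **Global optimality**: The difference $v(P_\Delta)-v(P_\delta)$ is nonnegative and, subject to this, as small as possible.
2. **Route-wise optimality**: The error of each route is nonnegative and, subject to this, as small as possible.
3. **Local optimality**: Each subroute has error less than $\Delta$.

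Cumulative rounding processes the tracks of a route in order. Let $\varepsilon$ be the error accumulated so far, and let $\hat t\in[0,\Delta)$ be the remainder of the next running time modulo $\Delta$. This running time is rounded down if $\hat t\le\varepsilon$, and up otherwise.

For completeness we first prove the positive result of [1]. The invariant is from [4] and the deduction follows [1, Corollary 1]. It is not used in the proof of Theorem 2.

**Theorem 1** *Cumulative rounding satisfies criteria 2 and 3.*

*Proof* Initially $\varepsilon=0$. Each step replaces $\varepsilon$ by $\varepsilon-\hat t$ if $\hat t\le\varepsilon$, and by $\varepsilon-\hat t+\Delta$ otherwise. Hence $\varepsilon$ stays in $[0,\Delta)$. The rounded time of a route is therefore the least multiple of $\Delta$ that is at least its true time, which gives criterion 2. The error of a subroute is a difference of two values of $\varepsilon$, which gives criterion 3. □

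We now come to the main theorem.

**Theorem 2** *For every $k\ge2$ there is an instance with two trains on which each rounding that satisfies criterion 2 or criterion 3 has $v(P_\Delta)<v(P_\delta)$, and so violates criterion 1. In particular, no rounding strategy satisfies all three criteria.*

*Proof* On the single-track line of Fig. 1, train 1 travels from $A$ to $D$ and train 2 from $C$ to $B$.

```
       Δ+δ           Δ           Δ+δ
  A ---------- B ---------- C ---------- D
```

**Fig. 1** The network and its microscopic running times

In any microscopic schedule, the two passages over $BC$ and the gap between them fill a period of length at least $3\Delta$. If train 1 passes first, it traverses $AB$ before this period. If it passes second, it traverses $CD$ after this period. Hence

$$v(P_\delta)\ge 4\Delta+\delta .$$

After rounding, $BC$ still takes $\Delta$, and each outer track takes $\Delta$ or $2\Delta$. The true time of train 1 is $3\Delta+2\delta\le4\Delta$. Rounding up both outer tracks would turn it into $5\Delta$. This violates criterion 3, because the error is at least $\Delta$. It also violates criterion 2, because rounding up only one of them gives $4\Delta$. Under either criterion, then, train 1 takes at most $4\Delta$.

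Let train 1 depart at time $0$. It occupies $BC$ during $[\Delta,2\Delta]$ or during $[2\Delta,3\Delta]$. Run train 2 during $[3\Delta,4\Delta]$ in the first case and during $[0,\Delta]$ in the second. The headway is respected and both trains arrive by time $4\Delta$, so

$$v(P_\Delta)\le4\Delta<v(P_\delta).\qquad\square$$

By Theorems 1 and 2, criteria 2 and 3 are the only two that a strategy can satisfy together. The proof in [1] takes $k\ge3$ and assumes both of them in order to contradict criterion 1.

The two proofs contradict different clauses of criterion 1: ours the nonnegativity, and that of [1] the minimality. The example in [1] also exhibits an overestimation by a factor greater than two. That observation is not part of the theorem, and we do not reprove it.

## 4 A Robust Instance

We close by checking that the conflict in Fig. 1 is a real one and does not rest on a narrow reading of the model.

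First, criterion 1 can be met on this instance. For the original times and for each rounding, the first step of the proof bounds the optimal value from below by $3\Delta$ plus the shorter outer running time. The departures in Table 1 attain this bound. Rounding everything up gives $5\Delta$, the least multiple of $\Delta$ that is at least $v(P_\delta)$. Cumulative rounding gives the third row, so the instance also shows the underestimation found in [1, Sect. 4].

**Table 1** Optimal schedules for the instance of Fig. 1 and its four roundings

| Times on $AB$, $CD$ | Departures of trains 1, 2 | Optimal value | Criteria met |
|---|---|---|---|
| $\Delta+\delta,\ \Delta+\delta$ | $0,\ 3\Delta+\delta$ | $4\Delta+\delta$ | (original) |
| $2\Delta,\ 2\Delta$ | $0,\ 0$ | $5\Delta$ | 1 |
| $2\Delta,\ \Delta$ | $0,\ 0$ | $4\Delta$ | 2, 3 |
| $\Delta,\ 2\Delta$ | $0,\ 3\Delta$ | $4\Delta$ | 2, 3 |
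| $\Delta,\ \Delta$ | $0,\ 3\Delta$ | $4\Delta$ | 3 |

Second, Theorem 2 remains true if trains may wait at stations. The microscopic lower bound allows for waiting, and the macroscopic schedules do not use it.

Finally, suppose that a strategy may replace running times by arbitrary nonnegative multiples of $\Delta$, and not just by the neighboring ones. Then criteria 1 and 3 are still incompatible. Let $X,M,Y$ be the new times of train 1 on $AB,BC,CD$, and let $M'$ be the new time of train 2. Criterion 3 gives $M,M'\le\Delta$ and $X+M+Y\le4\Delta$. Thus $X+M$ and $M+Y$ are multiples of $\Delta$ with sum at most $5\Delta$, and one of them is at most $2\Delta$. If $X+M\le2\Delta$, let train 1 depart at $0$ and train 2 at $3\Delta$. If $M+Y\le2\Delta$, let train 2 depart at $0$ and let train 1 arrive at exactly $4\Delta$, so that it enters $BC$ no earlier than $2\Delta$. In both cases the schedule is feasible, and again $v(P_\Delta)\le4\Delta<v(P_\delta)$.
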